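# Registration of Curves on Different Variables: Optimal Recovery of an Unknown Link under an Unknown Time Warp

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the registration of two noisy records of different variables, when the underlying curve, the link between the variables and the time warp are all unknown. If the curve is differentiable, or has finite level sets, the link is not identifiable. If the curve is as rough as a fractional Brownian motion of index $H$, the warp and the link can both be recovered. Their minimax rates are $n^{-1/(2H+1)}$ and $n^{-H/(2H+1)}$, up to logarithms. We then consider warps that may depend on the past of the curve but not on its future. For Brownian curves, and more generally for Itô processes, a link of smoothness $\gamma>3/2$ can then be estimated at the rate $n^{-\gamma/(2\gamma+1)}$, up to logarithms. This rate could not be improved if the curve and the warp were known. For every $H\ne1/2$, the same restriction on the warp leaves the exponent $H/(2H+1)$ unchanged.

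*Keywords*: Curve alignment, Fractional Brownian motion, Ice core data, Identifiability, Link function, Minimax rate

## 1. Introduction

Two records of the same history are often kept on different time scales, one of which has to be deformed before they can be compared. Most of the theory of this operation, called registration, concerns records of a single variable. Kneip and Gasser (1992) matched landmarks, Wang and Gasser (1997) analysed dynamic time warping, and Ramsay and Li (1998) fitted smooth monotone warps. Shape invariant models (Härdle and Marron, 1990; Kneip and Engel, 1995) also allow a change of vertical scale, but both changes are parametric. Chakraborty and Panaretos (2021) showed that a nonparametric warp is identifiable only under strong restrictions on the variation in amplitude.

Bhaumik et al. (2017) drew attention to pairs of long records with many sharp features, such as those from ice cores. They proposed kernel-matched registration and proved its consistency for curves with finite level sets. Their paper ends with the problem of records on *different* variables, such as temperature and carbon dioxide. There, registration is a step towards learning how one variable depends on the other. They suggested that their method could be adapted to a nearly linear dependence, and left the problem open.

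The problem looks circular. The records cannot be compared until the dependence is known, and the dependence cannot be estimated until they are aligned. The danger of reading a relationship from records that were tuned to each other is well recognized in paleoclimatology (Haam and Huybers, 2010; Blaauw, 2012). In imaging, an unknown dependence is handled by maximizing mutual information or a correlation ratio (Viola and Wells, 1997; Roche et al., 1998). For Brownian processes there is a theory of estimating a constant lag (Hoffmann et al., 2013; Koike, 2016). We know of no earlier convergence rates when the link and the warp are both nonparametric.

Our model is
$$y_1(t)=m(t)+\epsilon_1(t),\qquad y_2(s)=\phi\{m(g_0(s))\}+\epsilon_2(s),$$
with an unknown curve $m$, link $\phi$ and warp $g_0$, and about $n$ observations in each record. The table shows what can be learnt about a link of smoothness $\gamma>3/2$. A warp is called *non-anticipating* if the second clock may react to the past and present of the curve, but not to its future.

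| Curve | Warp | Minimax rate for the link |
|---|---|---|
| differentiable, or with finite level sets | unknown | not identifiable |
| roughness $H\in(0,1)$ | may depend on the whole curve | $n^{-H/(2H+1)}$ |
| roughness $H\ne1/2$ | non-anticipating | $n^{-H/(2H+1)}$ |
| roughness $H=1/2$ | non-anticipating | $n^{-\gamma/(2\gamma+1)}$ |

The rates hold up to logarithmic factors, except that the lower bound in the third row loses an arbitrarily small power of $n$.

The last row is the main positive result. Its rate is that of ordinary regression with an exactly observed covariate (Stone, 1982), so ignorance of the chronology costs only logarithms. The Brownian case is a relevant one for ice cores (Doan et al., 2015). The third row shows that it is also exceptional.

The method has two steps. Short stretches of the two records are first matched by the heights of their peaks, which a warp does not change. The matched values are then set aside, and the regression uses observations taken a little *later* in both records. This delay turns the error of alignment into a martingale difference.

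Several ingredients are borrowed. The matching criterion is a discrete Fréchet distance (Eiter and Mannila, 1994). The stability of peak heights is familiar from persistent homology (Cohen-Steiner et al., 2007). Lagged values were used as instruments by Reiersøl (1941). The lower bound in the third row combines moment matching (Lepski et al., 1999) with the predictability that permits arbitrage in fractional Brownian motion (Rogers, 1997).

In § 2 we define the estimators. Identifiability and rates of convergence are treated in § 3, and lower bounds in § 4. The limitations are discussed in § 5. All proofs are in the Appendix.

## 2. Model and Methodology

The data are
$$y_{1i}=m(t_i)+\epsilon_{1i},\qquad y_{2j}=\phi\{m(g_0(s_j))\}+\epsilon_{2j}. \tag{2.1}$$
Here $m$ is continuous on $[0,1]$, and $g_0$ is a continuous, strictly increasing map of $[0,d]$ onto $[0,1]$. We call the time scale of the first record *true time*. The length $d$ is observed and may be random.

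Fix $H\in(0,1)$, $\gamma>1$ and an integer $L\ge2$. The design points $t_i\in(0,1)$ and $s_j\in(0,L)$ are non-random, and the second record consists of those with $s_j<d$. The link is to be estimated on a closed interval $\mathcal X$. We write $\mathcal X^+$ for the set of points within distance $1/L$ of $\mathcal X$.

Choose a constant $a$ with
$$aH>\frac{1+H}{1-H}+1+\frac1{2H}, \tag{2.2}$$
and put
$$\lambda=\log n,\quad h=\frac1{\lceil n^{1/(2H+1)}\rceil},\quad p=\lceil\lambda^a\rceil,\quad \Delta=ph,\quad \delta=h^H\lambda .$$

The $k$th *cell* of either time axis is $[(k-1)h,kh)$. In the second record we use only the cells contained in $[0,d]$. Split the design points of each cell into two halves by a fixed rule. Let $\bar y_{1,k},\bar y_{2,k}$ be the averages over the first halves, and $\tilde y_{1,k},\tilde y_{2,k}$ those over the second halves.

**Matching.** We say that cell $k>p$ of the first record *matches* cell $l$ of the second if there are numbers $\alpha,\beta$, with $1/L\le|\beta|\le L$, and a lattice path with the following properties.

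1. The path runs from $(k-p,l_0)$ to $(k,l)$, where $l-l_0\le2Lp$.
2. Each step increases one coordinate by one.
3. At every point $(k',l')$ of the path, $|\bar y_{2,l'}-\alpha-\beta\bar y_{1,k'}|\le\delta$.

In the language of Bhaumik et al. (2017), the path earns the full matching score under a uniform kernel, after a local change of vertical scale. Matches can be found in polynomial time by dynamic programming, because the proofs allow $(\alpha,\beta)$ to be restricted to a grid of mesh $1/n$ in $[-n,n]^2$.

Let $\hat l_k$ be the smallest $l$ that matches $k$, and call $k$ *matched* if there is one. We define

- $\hat g(s)=kh$, where $k$ minimizes $|\hat l_kh-s|$ among matched cells;
- $\check\phi(x)=\bar y_{2,\hat l_k}$, where $k$ minimizes $|\bar y_{1,k}-x|$ among matched cells.

**Delayed regression.** This step is for $H=1/2$. Put $q=7L^3p$ and $Q=Lq$. Let $\mathcal K$ be the set of matched multiples $k$ of $Q$ with $(k+2Q)h\le1$ and $(\hat l_k+q)h\le d$. For $k\in\mathcal K$, put
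$$Z_k=\bar y_{1,k},\qquad U_k=\tilde y_{1,k+q},\qquad V_k=\tilde y_{2,\hat l_k+q}.$$
Let $\kappa=\lceil\gamma\rceil-1$. For a bandwidth $b$ and a level $x$, let $\hat P_x$ be the polynomial of degree at most $\kappa$ that solves
$$\sum_{k\in\mathcal K:\ |Z_k-x|\le b}\Bigl(\frac{Z_k-x}{b}\Bigr)^{j}\{V_k-\hat P_x(U_k)\}=0\qquad(j=0,\ldots,\kappa). \tag{2.3}$$
Take a grid of spacing $b$ in $\mathcal X$, and set $\hat\phi(x')=\hat P_x(x')$, where $x$ is the grid point nearest to $x'$. An estimator is set to zero wherever these rules leave it undefined.

## 3. Identifiability and rates of convergence

We begin with the curves for which nothing can be done.

**Theorem 3.1.** *Let $m$ be continuous and non-constant. Suppose that its level sets are finite, or that it is continuously differentiable. Then the range of $m$ has a dense open subset $O$ with the following property. For every open interval $U\subset O$, and every increasing homeomorphism $\chi$ of the line that is the identity outside $U$, there is an increasing homeomorphism $u$ of $[0,1]$ with*
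$$m\circ u=\chi\circ m .$$
*Consequently $(\phi,g_0)$ and $(\phi\circ\chi^{-1},u\circ g_0)$ generate the same data.*

*If $m$ is continuously differentiable, $O$ can be chosen to have full measure in the range. Moreover, $u'\to1$ uniformly when $\chi$ tends to the identity in $C^1$ and equals it outside a fixed compact subset of $U$.*

Thus the condition under which Bhaumik et al. (2017) identify the warp for one variable rules out identification for two. Restricting the slope of the warp does not help. We therefore turn to rough curves, under the following assumptions.

**A1** The curve is $m=B\circ\tau+A$, where $B$ is a standard fractional Brownian motion of index $H$. The function $\tau$ has $\tau(0)=0$ and difference quotients in $[1/L,L]$. The function $A$ is $L$-Lipschitz, with $|A(0)|\le L$.

**A2** $L^{-1}(s'-s)\le g_0(s')-g_0(s)\le L(s'-s)$ whenever $s'-s\ge h$.

**A3** The link is non-random and $L$-Lipschitz on the line, with $|\phi(0)|\le L$. On $\mathcal X^+$, its first $\kappa$ derivatives are bounded by $L$, the derivative $\phi^{(\kappa)}$ is Hölder of order $\gamma-\kappa$ with constant $L$, and $|\phi'|\ge1/L$.

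**A4** Each cell contains between $nh/L$ and $Lnh$ design points. The errors are mutually independent, are independent of $(B,\tau,A,g_0)$, and satisfy $Ee^{u\epsilon}\le e^{Lu^2}$ for all real $u$.

The functions $\tau$, $A$ and $g_0$ may depend on $B$ in any way. Assumption A2 holds for every warp with slope in $[1/L,L]$, and it imposes nothing below the scale $h$. The link need not be monotone outside $\mathcal X^+$. The condition on the design holds with probability tending to one for samples from densities bounded away from zero and infinity, if $L$ is large enough.

**Theorem 3.2.** *Under A1–A4 there is a constant $C$ such that, for large $n$ and with probability at least $1-1/n$,*
$$|\hat g(s)-g_0(s)|\le C\Delta\quad\text{for all $s$ with }m(g_0(s))\in\mathcal X,$$
$$|\check\phi(x)-\phi(x)|\le C\Delta^H\lambda^{1/2}\quad\text{for all }x\in\mathcal X\cap m([0,1]).$$

Up to logarithms, these bounds are $n^{-1/(2H+1)}$ and $n^{-H/(2H+1)}$. The method does not use a point at which the two time scales are known to agree.

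For Brownian curves the second rate is $n^{-1/4}$. It can be greatly improved under the following conditions, stated for a filtration $(\mathcal F_t)$ that is independent of the errors.

**A1\*** $H=1/2$ and $m=A+M$. Here $A$ is adapted and is as in A1, and $M$ is a continuous martingale with $M(0)=0$ and $1/L\le d\langle M\rangle/dt\le L$.

**A2\*** The process $g_0^{-1}(t)$ is adapted.

Assumption A1\* implies A1, because a continuous martingale is a Brownian motion run at the clock $\langle M\rangle$ (Revuz and Yor, 1999, Chapter V). Assumption A2\* holds for non-random warps. It also holds when the rate of the second clock depends on the current value of $m$, as the accumulation of snow depends on temperature.

A link can only be estimated at levels where the curve spends time. For bounded $\mathcal X$ and $\rho>0$, let $\Omega_\rho$ be the event that
$$\rho|U|\le \mathrm{Leb}\{t:m(t)\in U\}\le|U|/\rho\quad\text{for every interval }U\subset\mathcal X^+ .$$
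Brownian local time is continuous, and is positive inside the range (Revuz and Yor, 1999, Chapters VI and XI). By Girsanov's theorem and a time change, $\Omega_\rho$ therefore holds for some $\rho>0$, almost surely on the event that $\mathcal X^+$ lies in the interior of the range of $m$.

**Theorem 3.3.** *Let A1\*, A2, A2\*, A3 and A4 hold, and let $\Delta^{1/2}\lambda\le b\le1/(3L)$. For every $\rho>0$ there is a constant $C$ such that, for large $n$,*
$$pr\Bigl[\Omega_\rho\cap\Bigl\{\sup_{\mathcal X}|\hat\phi-\phi|>C\bigl(b^\gamma+\Delta\lambda b^{-1/2}\bigr)\Bigr\}\Bigr]\le\frac1n .$$
*The term $b^\gamma$ may be omitted if $\phi$ is a polynomial of degree at most $\kappa$ on $\mathcal X^+$.*

For $\gamma>3/2$, the choice $b=n^{-1/(2\gamma+1)}$ gives the rate $n^{-\gamma/(2\gamma+1)}\lambda^{a+1}$. For a linear or polynomial link, a fixed $b$ gives $n^{-1/2}\lambda^{a+1}$. In both theorems, $C$ and the threshold for $n$ depend only on $H,\gamma,L,a$ and $\rho$.

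## 4. Optimality of the rates

Take $m=B$, $d=1$, standard normal errors and any design satisfying A4. Call two specifications of $(\phi,g_0)$ *$\varepsilon$-indistinguishable* if both satisfy A2 and A3, and the resulting joint laws of $m$ and the data are within $\varepsilon$ in total variation. Even with knowledge of $m$, every test between them then has error probabilities summing to at least $1-\varepsilon$.

**Theorem 4.1.** *For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, $\varepsilon$-indistinguishable pairs of each of the following kinds exist.*

*(a) Both links are the identity. The warps are non-random and differ by $ch$ at a prescribed point of $(0,1)$.*

*(b) For $H=1/2$: both warps are the identity. The links differ by $cn^{-\gamma/(2\gamma+1)}$ at a prescribed level.*

*(c) The links are $x$ and $x+c(h/\lambda)^H$. The warps are functions of the whole curve.*

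*(d) For $H\ne1/2$: the links are $x$ and $x+\theta$, with $\theta\ge h^Hn^{-\varepsilon}$. For both warps, $g_0^{-1}(t)$ is a function of $m|_{[0,t]}$ and of random variables independent of $m$.*

Parts (a) and (c) show that Theorem 3.2 is optimal up to logarithms, and part (b) does the same for Theorem 3.3. Parts (c) and (d) show that Theorem 3.3 needs both of its special features, the non-anticipating warp and the index $1/2$. This is so even when the link is known up to an additive constant.

The reason for (d) is that the increments of the curve are partly predictable when $H\neq1/2$. A clock can then time the observations so as to imitate a change of level. For a martingale, optional stopping prevents this.

## 5. Discussion

Sharp features are what make the relationship between two misaligned variables identifiable. For Itô processes observed through a non-anticipating clock, they also allow it to be estimated almost as well as with a perfect chronology.

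The results have limitations. They are asymptotic, the powers of $\log n$ are large, and we have made no numerical study. The tuning uses $H$, $L$ and $\gamma$. The second variable is assumed to be an exact function of the first, apart from measurement error.

Parts (c) and (d) of Theorem 4.1 use the freedom that A2 allows below the scale $h$. For warps with bounded slopes at every scale our upper bounds remain valid, and parts (a) and (b) still apply. We have not determined the best rate for the link in that smaller class when $H\ne1/2$ or when the warp may anticipate. The range $1<\gamma\le3/2$ in Theorem 3.3 also lacks a matching lower bound.

## Appendix: Proofs of theoretical results

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. An event is *overwhelming* if its complement has probability $O(n^{-v})$ for every $v$.

We use Borell's inequality (Adler and Taylor, 2007, Theorem 2.1.1). The supremum of a bounded, centred Gaussian family with variances at most $\sigma^2$ exceeds its mean by $x$ with probability at most $e^{-x^2/(2\sigma^2)}$.

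**Proof of Theorem 3.1.** Let $E$ consist of $m(0)$, $m(1)$ and the local extreme values of $m$. Let $U$ be an open interval in the range that does not meet $E$.

On each component of $m^{-1}(U)$, the function $m$ has no local extremum. It is therefore strictly monotone there, and maps the component onto $U$. By uniform continuity there are finitely many components. Define $u=m^{-1}\circ\chi\circ m$ on each of them, and $u(t)=t$ elsewhere. This is the required homeomorphism.

If $m$ is continuously differentiable, its critical values form a closed null set. Let $O$ be the range with these values and $m(0),m(1)$ removed. The claim about $u'$ follows from the inverse function theorem.

If the level sets are finite, it suffices to show that $E$ is nowhere dense. All local extrema are strict, so $E$ is countable. Let $N(y)$ be the number of solutions of $m(t)=y$. For $y\notin E$ each solution is a crossing, so there are $N(y)$ disjoint closed time intervals in each of which $m$ traverses a neighbourhood of $y$. Hence $N$ is lower semicontinuous outside $E$.

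By Baire's theorem, every open interval in the range contains an open interval $V$ such that $N$ is bounded on $V\setminus E$. Let $y$ attain the maximum $k$ of $N$ on $V\setminus E$. Let $V'\subset V$ be an open neighbourhood of $y$ that excludes $m(0),m(1)$ and is traversed in each of $k$ disjoint closed time intervals.

Suppose that $V'$ contained the value of a local maximum, attained at $t$. Levels slightly below this value would be attained twice near $t$. They would also be attained in at least $k-1$ of the time intervals away from $t$. This contradicts the choice of $k$. Minima are treated in the same way, so $V'\cap E=\emptyset$. ∎

We next state two lemmas on which the matching step rests. Fix a smooth function $\psi$ with compact support in $(0,1)$, such that $0\le\psi\le1=\psi(1/2)$.

**Lemma A.1.** *Let $[u_i,u_i+r]$ $(i=1,\ldots,N)$ be non-overlapping intervals in $[0,\infty)$, and put $\psi_i(u)=\psi\{(u-u_i)/r\}$. Then $B$ has the law of*
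$$R+r^H\sum_i\zeta_i\psi_i,$$
*where $R$ is a continuous centred Gaussian process and the $\zeta_i$ are independent $N(0,c_0)$ variables, independent of $R$. The constant $c_0>0$ depends only on $H$.*

*Proof.* Let $\mu$ be a finite linear combination of point masses. The spectral representation of $B$ gives
$$\mathrm{var}\,\mu(B)=c\int\Bigl|\int(e^{i\omega u}-1)\,\mu(du)\Bigr|^2|\omega|^{-2H-1}d\omega .$$
Let $f=\sum_ic_i\psi_i$, so that $f(0)=0$. Fourier inversion and the Cauchy–Schwarz inequality give
$$\mu(f)^2\le C\,\mathrm{var}\,\mu(B)\int|\omega|^{2H+1}|\hat f(\omega)|^2d\omega .$$
Since $|\omega|^{2H+1}\le r^{-2H-1}(1+r^4\omega^4)$ and the $\psi_i$ have disjoint supports, the last integral is at most $Cr^{-2H}\sum_ic_i^2$.

Taking $c_i=\mu(\psi_i)$, we obtain $c_0r^{2H}\sum_i\mu(\psi_i)^2\le\mathrm{var}\,\mu(B)$. The covariance of $B$ minus $c_0r^{2H}\sum_i\psi_i\otimes\psi_i$ is therefore non-negative definite, and we take it as the covariance of $R$. The increments of $R$ have smaller variance than those of $B$, so $R$ has a continuous version. ∎

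By Borell's inequality, A4 and union bounds, there is an event $\mathcal A$ of probability at least $1-n^{-2}$ on which
$$|B(u)-B(u')|\le C\lambda^{1/2}\max(|u-u'|,h)^H\qquad(0\le u,u'\le L+1), \tag{A.1}$$
and on which every half-cell average of errors is at most $Ch^H\lambda^{1/2}$ in absolute value.

On $\mathcal A$, the bound (A.1) also holds for $m$. Hence each half-cell average of the data is within $Ch^H\lambda^{1/2}=o(\delta)$ of $m(t)$, or of $\phi(m(t))$ for the second record, at every true time $t$ within $2Lh$ of that cell.

**Lemma A.2.** *Under A1–A4, the following statements hold on $\mathcal A$ intersected with an overwhelming event.*

*(a) If $p<k\le1/h-L$ and $m([(k-p)h,kh])\subset\mathcal X^+$, then $k$ is matched.*

*(b) Whenever $k$ matches $l$, we have $|g_0(lh)-kh|\le3L^2\Delta$.*

*Proof.* Write $I=[(k-p)h,kh]$.

For (a), follow the pair $(\lceil t/h\rceil,\lceil g_0^{-1}(t)/h\rceil)$ as $t$ runs through $I$, and insert an intermediate pair when both coordinates change together. By A2, this path uses only cells contained in $[0,d]$, and $l-l_0\le Lp+1$. Let $\alpha+\beta x$ be the tangent to $\phi$ at $m(kh)$. On $m(I)$ it differs from $\phi$ by at most $C(\Delta^H\lambda^{1/2})^{\min(\gamma,2)}=o(\delta)$. So the path is a match.

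For (b), put
$$N=\lceil\lambda^{1/(1-H)}\rceil,\qquad r=\frac{\Delta}{2LN},\qquad K=C_1N\lambda^{1/(2H)},$$
where $C_1$ is a large constant. By (2.2),
$$K\delta/r^H\to0 . \tag{A.2}$$
For a continuous function $f$ on an interval, let $\mathcal P(f)$ be the set of its *peak heights*. These are the values $\max_{[u_1,u_2]}f$ that exceed both $f(u_1)$ and $f(u_2)$ by at least $r^H$.

A *configuration* consists of:

- $N$ consecutive blocks $[ir,(i+1)r]$ in $[0,L]$;
- an interval $J'\subset[0,L+1]$, disjoint from the blocks, with end points in $h\mathbb Z$;
- numbers $x',\alpha',\beta'$ in $n^{-1}\mathbb Z\cap[-n,n]$, with $\beta'\ne0$.

It determines the function $f(u)=\{\phi(B(u)+x')-\alpha'\}/\beta'$ on $J'$. Call a block *peaked* if the maximum of $B$ on it exceeds both end values by at least $3r^H$. Call the configuration *bad* if $\#\mathcal P(f)\le K$ and the maximum of $B$ on every peaked block is within $3L\delta$ of $\mathcal P(f)$. Whether a configuration is bad depends only on $B$.

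*Step 1: on $\mathcal A$, a false match produces a bad configuration.* Suppose that $k$ matches $l$ and $|g_0(lh)-kh|>3L^2\Delta$. The interval $J=[g_0(l_0h),g_0(lh)]$ has length at most $2L^2\Delta$, so its distance from $I$ is at least $\Delta$.

Join the points $(k'h,g_0(l'h))$ of the path by line segments. This gives a continuous monotone curve $(t,t')$ in $I\times J$, along which
$$|\phi(m(t'))-\alpha-\beta m(t)|\le2\delta .$$
The function $A$ varies by $O(\Delta)=o(\delta)$ on each of $I$ and $J$. We replace it by a constant on each, and round all constants to the grid.

Let $J'$ be the smallest grid interval containing $\tau(J)$. The interval $\tau(I)$ has length at least $2Nr$, so it contains $N$ consecutive blocks, and it is disjoint from $J'$. We have thus obtained a configuration, with $|\beta'|\ge1/(2L)$, for which
$$|f(\tau(t'))-B(\tau(t))|\le3L\delta\quad\text{along the curve.}$$

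The part of the curve above a peaked block determines a subinterval of $J'$. The maximum and the end values of $f$ on this subinterval are within $3L\delta$ of those of $B$ on the block. Since $\delta=o(r^H)$, that maximum belongs to $\mathcal P(f)$.

It remains to count the peak heights. If two peaks have different heights, the higher one lies outside the interval defining the lower one. Between them, $f$ therefore moves by at least $r^H$. By (A.1), A3 and (A.2), this takes time at least $cr\lambda^{-1/(2H)}$. As $|J'|\le CNr$, we get $\#\mathcal P(f)\le K$ when $C_1$ is large. The configuration is bad.

*Step 2: bad configurations are improbable.* Fix a configuration, and apply Lemma A.1 to its blocks. On $J'$ we have $B=R$, so $\mathcal P(f)$ is determined by $R$.

Let $\Sigma$ be the sum of the oscillations of $R$ over the blocks. By Jensen's inequality and scaling, $E\Sigma\le C_2Nr^H$ for a constant $C_2\ge1$. The variable $\Sigma$ is a supremum of sums of $N$ increments of $R$, one from each block.

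Increments of $B$ within blocks $i$ and $i'$ have covariance at most $Cr^{2H}(1+|i-i'|)^{2H-2}$ in absolute value. The covariance is zero if $H=1/2$ and $i\neq i'$. Each of the sums therefore has variance at most $Cr^{2H}N^{\max(1,2H)}$. By Borell's inequality,
$$pr(\Sigma>2C_2Nr^H)\le\exp\{-cN^{\min(1,\,2-2H)}\}.$$
The choice of $N$ makes the complementary event overwhelming. On that event, at least half of the blocks are *calm*, in the sense that $R$ oscillates by at most $4C_2r^H$ on them.

Condition on $R$, and suppose that $\#\mathcal P(f)\le K$. On a calm block with $\zeta_i\ge16C_2$, the process $B$ is peaked, and $\psi_i\ge3/4$ at any point where $B$ attains its maximum. For $\zeta_i\ge16C_2$, this maximum therefore increases with $\zeta_i$ at rate at least $3r^H/4$.

It follows that the values $\zeta_i\ge16C_2$ that put the maximum within $3L\delta$ of $\mathcal P(f)$ form a set of Lebesgue measure at most $8LK\delta/r^H$. This tends to zero by (A.2). Hence each calm block, independently of the others, prevents the configuration from being bad with probability at least $\frac12pr(\zeta_1\ge16C_2)$.

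The conditional probability of being bad is thus at most $e^{-cN}$. Since $N/\lambda\to\infty$ and there are only polynomially many configurations, the event that none is bad is overwhelming. ∎

**Proof of Theorem 3.2.** We work on the event of Lemma A.2. If $m(t)\in\mathcal X$, part (a) and (A.1) provide a matched $k$ with $|kh-t|\le2\Delta$.

Take $t=g_0(s)$. By part (b) and A2, this $k$ satisfies $|\hat l_kh-s|\le C\Delta$. The same bound then holds for the cell chosen by $\hat g$. Using A2 and part (b) again, we get $|\hat g(s)-g_0(s)|\le C\Delta$.

Now take $t$ with $m(t)=x$. The same argument gives a matched $k$ with $|\bar y_{1,k}-x|\le C\Delta^H\lambda^{1/2}$. For every matched $k$, part (b), (A.1) and the Lipschitz property of $\phi$ give
$$|\bar y_{2,\hat l_k}-\phi(\bar y_{1,k})|\le C\Delta^H\lambda^{1/2}.$$
The bound for $\check\phi$ follows. ∎

**Proof of Theorem 3.3.** Fix a grid point $x$, and let $P$ be the Taylor polynomial of $\phi$ at $x$ of degree $\kappa$. Let $\mathcal E$ be the intersection of $\Omega_\rho$ with the event of Lemma A.2. The index $k$ runs through the positive multiples of $Q$ with $(k+2Q)h\le1$.

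*Step 1: the matches are determined by the past.* Let $\mathcal H_t$ be generated by $\mathcal F_t$ and all the errors. Then $M$ is also an $(\mathcal H_t)$-martingale. By A2\*, each $g_0(s)$ is a stopping time, where we put $g_0(s)=\infty$ for $s>d$.

Put $T_k=kh+3L^2\Delta$ and $x_k=m(T_k)$. Let $l_k^*$ be the smallest $l$ that matches $k$ and satisfies $|g_0(lh)-kh|\le3L^2\Delta$, if there is one. It involves only cells that end by true time $T_k$, so it is $\mathcal H_{T_k}$-measurable. On $\mathcal E$ it equals $\hat l_k$.

Suppose that $l_k^*$ exists. By A2 and the definitions of $q$ and $Q$,
$$g_0((l_k^*+q-1)h)\ge T_k,\qquad g_0((l_k^*+q)h)\le T_k+Lqh=T_{k+Q}<1 .$$
So cell $l_k^*+q$ of the second record lies in the interval $[T_k,T_{k+Q})$ of true time. The same is true of cell $k+q$ of the first record. In particular, different values of $k$ use different cells.

Let $\mu_{1k}$ and $\mu_{2k}$ be the averages of $M(\cdot)-M(T_k)$ over the true times of the second halves of these two cells. Let $e_{1k}$ and $e_{2k}$ be the corresponding averages of errors.

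For a stopping time $\sigma\in[T_k,T_{k+Q}]$, the exponential martingale gives
$$E\bigl[\exp\{u(M(\sigma)-M(T_k))\}\mid\mathcal H_{T_k}\bigr]\le\exp(Cu^2\Delta)\quad\text{for all real }u. \tag{A.3}$$
By convexity, (A.3) also holds with $\mu_{1k}$ or $\mu_{2k}$ in place of the increment. Both variables are $\mathcal H_{T_{k+Q}}$-measurable.

*Step 2: the matrix of the equations.* On $\mathcal E$, the quantities $Z_k$, $U_k$ and $m(t)$, for $|t-kh|\le2Qh$, are all within $C(\Delta\lambda)^{1/2}=o(b)$ of $x_k$. By Lemma A.2(a), every $k$ with $|Z_k-x|\le b$ belongs to $\mathcal K$.

Each $k$ represents a time interval of length $Qh\asymp\Delta$, and the times not represented have measure $O(\Delta)=o(b)$. The definition of $\Omega_\rho$ therefore has two consequences:

- the interval $[x-b,x+b]$ contains at most $C_3b/\Delta$ of the $Z_k$;
- every subinterval whose length is a fixed fraction of $b$ contains at least $cb/\Delta$ of them.

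Let $\Psi(z)=(1,z,\ldots,z^\kappa)^{\top}$. A polynomial with a unit coefficient vector exceeds $c$ in absolute value on some subinterval of $[-1,1]$ of length $c$. Hence the matrix
$$\sum_{|Z_k-x|\le b}\Psi\Bigl(\frac{Z_k-x}b\Bigr)\Psi\Bigl(\frac{Z_k-x}b\Bigr)^{\top}$$
has smallest eigenvalue at least $cb/\Delta$. Replacing $Z_k$ by $U_k$ in the second factor changes it by $o(b/\Delta)$.

Thus (2.3) has a unique solution, and
$$\sup_{|x'-x|\le b}|\hat P_x(x')-P(x')|\le\frac{C\Delta}{b}\max_{0\le j\le\kappa}\Bigl|\sum_{|Z_k-x|\le b}\Bigl(\frac{Z_k-x}b\Bigr)^j\{V_k-P(U_k)\}\Bigr| . \tag{A.4}$$

*Step 3: the residuals.* Expand $\phi$ and $P$ to first order about $x_k$. On $\mathcal E$, for $|Z_k-x|\le b$, we obtain
$$V_k-P(U_k)=\{\phi'(x_k)\mu_{2k}-P'(x_k)\mu_{1k}\}+\{e_{2k}-P'(x_k)e_{1k}\}+O(b^\gamma+\Delta\lambda). \tag{A.5}$$
The remainder collects three contributions:

- $\phi(x_k)-P(x_k)=O(b^\gamma)$;
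- the increments of $A$, which are $O(\Delta)$;
- the Taylor remainders, which are $O\{(\Delta\lambda)^{\min(\gamma,2)/2}\}$.

If $\phi=P$ on $\mathcal X^+$, the whole remainder is $O(\Delta\lambda)$.

Fix $j$. Let $w_k=\{(Z_k-x)/b\}^j$ if $l_k^*$ exists, $|Z_k-x|\le b$, $|x_k-x|\le2b$, and fewer than $C_3b/\Delta$ earlier indices satisfied these three conditions. Otherwise let $w_k=0$. These weights are $\mathcal H_{T_k}$-measurable, and on $\mathcal E$ they equal the weights in (A.4).

By (A.3) and the Cauchy–Schwarz inequality, the sum
$$\sum_kw_k\{\phi'(x_k)\mu_{2k}-P'(x_k)\mu_{1k}\}$$
is a sum of conditionally sub-Gaussian martingale differences. Their variance parameters total at most $C\Delta\cdot b/\Delta=Cb$. The sum is therefore at most $C(b\lambda)^{1/2}$ in absolute value, except with probability $n^{-3}$.

For the second bracket in (A.5), condition on $m$, $g_0$ and the errors in the first halves of the cells. This fixes $w_k$, $x_k$ and $l_k^*$. The variables $e_{1k},e_{2k}$ are then independent and sub-Gaussian, with variance parameter $Ch\le C\Delta$. So their weighted sum obeys the same bound.

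Inserting these bounds in (A.4) gives $C\{b^\gamma+\Delta\lambda+\Delta(\lambda/b)^{1/2}\}$. Finally, $|P-\phi|\le Cb^\gamma$ on $[x-b,x+b]$. A union bound over $j$ and the $O(1/b)$ grid points completes the proof. ∎

Two more lemmas are needed for Theorem 4.1(d). In both, $W$ is a standard fractional Brownian motion on $[0,1]$ with $H\ne1/2$, and $J\ge1$ is a fixed integer.

A random signed measure on a finite non-random set is called *adapted* if its mass at each point $t$ is a function of $W|_{[0,t]}$. We write $\|\eta\|$ for the total variation norm, and $\iota_u$ for the unit mass at $u$. The event that $|W(t)-W(t')|\le\lambda|t-t'|^H$ for all pairs in a given set of polynomial size is overwhelming.

**Lemma A.3.** *For $0\le j\le J$ and $v\ge1$ there is $v'$ with the following property. For each $u\in[0,1-\lambda^{-v}]$ there is an adapted measure $\eta_{u,j}$ on $[u,u+\lambda^{-v}]$, of total mass zero if $j\ge1$, such that*
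$$\|\eta_{u,j}\|\le\lambda^{v'},\qquad\Bigl|\int F(W)\,d\eta_{u,j}-F^{(j)}(W(u))\Bigr|\le\lambda^{-v}\quad\text{for }F(x)=1,x,\ldots,x^J$$
*on an event that is overwhelming uniformly in $u$.*

*Proof.* For $j=0$, take $\iota_u$.

For $j=1$, let $N$ be a large power of $\lambda$, rounded to an integer. Put $u_i=u+i/N^2$ and $\xi_i=N^{2H}\{W(u_i)-W(u_{i-1})\}$. The $\xi_i$ are standard normal, and
$$c_H=E\xi_1\xi_2=2^{2H-1}-1\ne0 .$$
Define
$$\eta_{u,1}=\frac{N^{2H-1}}{c_H}\sum_{i=1}^N\xi_i(\iota_{u_{i+1}}-\iota_{u_i}).$$
This measure is adapted and has total mass zero. Overwhelmingly, its norm is at most $C\lambda N^{2H}$. By the mean value theorem,
$$\int F(W)\,d\eta_{u,1}=\frac1{c_HN}\sum_{i=1}^N\xi_i\xi_{i+1}F'(z_i),$$
where, overwhelmingly, $|z_i-W(u)|\le C\lambda N^{-H}$.

The average $N^{-1}\sum_i\xi_i\xi_{i+1}$ has mean $c_H$, and its variance is at most $CN^{-1}\sum_{i\le N}i^{4H-4}\le CN^{-c}$. A centred Gaussian quadratic form exceeds $x$ standard deviations with probability at most $Ce^{-cx}$ (Janson, 1997, Theorem 6.7). The error of approximation is therefore overwhelmingly at most $\lambda^{J+4}N^{-c}$, where $c$ depends only on $H$. This is below $\lambda^{-v}$ if the power defining $N$ is large.

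For $j\ge2$, we use induction. Start from $\eta_{u,1}$, built with $v+1$ in place of $v$, and let $\lambda^{v_1}$ bound its norm. Replace each $\iota_{u_i}$ in it by $\eta_{u_i,j-1}$, built with $v+v_1+1$ in place of $v$. The coefficient of $\iota_{u_i}$ is known at time $u_i$, so the result is adapted.

The integral of $F(W)$ against the new measure is within $\lambda^{-v-1}$ of $\int F^{(j-1)}(W)\,d\eta_{u,1}$. That integral is within $C\lambda^{-v-1}$ of $F^{(j)}(W(u))$. The norm of the new measure is again bounded by a power of $\lambda$. ∎

**Lemma A.4.** *Let $\vartheta=n^{-\varepsilon}$, with $\varepsilon>0$ fixed. There are adapted probability measures $\nu_0,\nu_1$ on $[0,1]$ such that, overwhelmingly,*
$$\Bigl|\int W^jd\nu_0-\int(W+\vartheta)^jd\nu_1\Bigr|\le n^{-2}\qquad(j=1,\ldots,J).$$

*Proof.* We build the measures in $I=\lceil3\log_2n\rceil$ rounds, keeping their masses equal at the end of each round. For the measures built so far, put
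$$D(F)=\int F(W)\,d\nu_0-\int F(W+\vartheta)\,d\nu_1,\qquad\|D\|=\max_{1\le j\le J}|D(x^j)| .$$
Round $i$ starts at time $u=(i-1)/I$ and has two steps.

First, add to both measures the atom at $u$ that raises their mass to $1-2^{-i}$. This changes $\|D\|$ by at most $C\vartheta\lambda^J2^{-i}$.

Second, put $c_j=D\{(x-W(u))^j/j!\}$, so that $|c_j|\le C\lambda^J\|D\|$. Since $D(1)=0$, Taylor's formula gives
$$D(F)=\sum_{j=1}^Jc_jF^{(j)}(W(u))$$
for every polynomial $F$ of degree at most $J$. Let $\eta=-\sum_jc_j\eta_{u,j}$, with $v=J+1$ in Lemma A.3. This measure is adapted, is carried by the current round, and has $\|\eta\|\le\lambda^C\|D\|$.

Add the positive part $\eta^+$ to $\nu_0$ and the negative part $\eta^-$ to $\nu_1$. The two parts have equal mass. For $F(x)=x,\ldots,x^J$, the new value of $D(F)$ is
$$D(F)+\int F(W)\,d\eta-\int\{F(W+\vartheta)-F(W)\}\,d\eta^-=O(\lambda^{-1}+\vartheta\lambda^C)\,\|D\| .$$
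So the second step divides $\|D\|$ by at least four.

By induction, $\|D\|\le\vartheta^{1/2}2^{-i}$ after the first step of round $i$. The second step then adds mass at most $\lambda^C\vartheta^{1/2}2^{-i}\le2^{-i-1}$, so the next round is feasible.

After the last round, put the remaining mass, which is at most $n^{-3}$, at time $1$. The stated bound follows.

These estimates hold on an overwhelming event. To obtain probability measures on its complement as well, truncate any atom that would take a total mass above one, and put any deficit at time $1$. This rule is adapted. ∎

**Proof of Theorem 4.1.** In parts (a) and (b), given $m$, the two laws are Gaussian with the same covariance. We bound the expected Kullback–Leibler divergence and apply Pinsker's inequality.

(a) Compare the identity with $g_0(s)=s+c(h-|s-s_0|)_+$, where $s_0$ is the prescribed point. At most $Cnh$ design points are moved, each by at most $ch$. The divergence is at most $Cnh(ch)^{2H}\le Cc^{2H}$.

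(b) Let $x_0$ be the prescribed level, and $b=n^{-1/(2\gamma+1)}$. Compare the links $x$ and $x+cb^\gamma\psi\{1/2+(x-x_0)/b\}$, which satisfy A3 for small $c$. By A4 and the bound on the normal density, the expected number of $j$ with $|B(s_j)-x_0|\le b$ is at most $C(nh+nb)\le Cnb$. The divergence is at most $Cc^2nb^{2\gamma+1}=Cc^2$.

For (c) and (d) we use a common construction of the warp. Let $r\le h/16$. Partition $[0,1]$ into *pieces* with lengths between $2r$ and $4r$, whose end points are not design points of the second record. Suppose that in each piece $[t_0,t_1]$ a time $\sigma\in[t_0,t_0+r]$ has been chosen. For small $\omega>0$, define on that piece
$$g_0^{-1}(t)=t_0+\omega(t-t_0)+(1-\omega)(t_1-t_0)\min\{(t-\sigma)_+/\omega,\,1\}.$$
This is continuous and strictly increasing, and it maps each piece onto itself. So $|g_0(s)-s|\le h/4$, and A2 holds. If each $\sigma$ is a stopping time, then $g_0^{-1}$ is adapted.

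For small $\omega$, all the design points of the piece have true times in $[\sigma,\sigma+\omega]$. As $\omega\downarrow0$, the joint law of $m$ and the data converges in total variation to the law under which these true times equal $\sigma$. It suffices to compare two such limiting laws.

(c) Take $r=h/16$ and $\theta=c(h/\lambda)^H$. Split $[t_0,t_0+r]$ into $N=\lceil3\lambda\rceil$ equal blocks, and apply Lemma A.1. Given $R$, consider the increment of $B$ from the start to the middle of each block. These increments are independent, and for small $c$ each is at most $\theta$ in absolute value with probability at most $1/2$.

Hence the oscillation of $B$ on $[t_0,t_0+r]$ exceeds $\theta$, except with probability $2^{-N}\le n^{-2}$. With probability tending to one, every piece therefore contains times $\sigma_0,\sigma_1\in[t_0,t_0+r]$ with $B(\sigma_0)=B(\sigma_1)+\theta$. Use $\sigma_0$ with the link $x$, and $\sigma_1$ with the link $x+\theta$. The observations then have identical means under the two specifications.

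(d) We may assume that $\varepsilon<H/2$. Put
$$\varepsilon'=\varepsilon/2,\qquad r=hn^{-\varepsilon'},\qquad\vartheta=n^{-\varepsilon'},\qquad\theta=\vartheta r^H\ge h^Hn^{-\varepsilon}.$$
There are at most $n$ pieces. Fix $J$ with $H\varepsilon'(J+1)>2$. In each piece, apply Lemma A.4 to
$$W(t)=r^{-H}\{B(t_0+rt)-B(t_0)\}.$$

Under specification $i\in\{0,1\}$, use the link $x+i\theta$ and take $\sigma=t_0+rt^*$. Here $t^*$ is the first $t$ at which $\nu_i([0,t])$ reaches an independent uniform variable, drawn afresh for each piece. Then $\sigma$ is a stopping time. Given $B$, the variables $t^*$ are independent across pieces and have laws $\nu_i$.

Condition on $B$. The first record has the same law under both specifications. In the second record, a piece contains $n'\le2Lnh$ observations with a common mean, so their average is sufficient. After centring at $B(t_0)$ and scaling by $\sqrt{n'}$, this average has density
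$$\int\varphi\bigl[y-z\{W(t)+i\vartheta\}\bigr]\,\nu_i(dt),\qquad z=\sqrt{n'}\,r^H\le Cn^{-H\varepsilon'},$$
where $\varphi$ is the standard normal density.

Expand $\varphi$ about $y$ to order $J$. All its derivatives are integrable, and overwhelmingly $|W|\le\lambda$ on the supports of the $\nu_i$. By Lemma A.4, the $L^1$ distance between the two densities is then at most
$$Cn^{-2}+C(z\lambda)^{J+1}\le Cn^{-2}.$$
Summing over the pieces, and adding the probability of the exceptional events, gives a total variation distance of order $1/n$. ∎
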